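# Impact of Self-Clocked Downloads on Request Aggregation in an NDN Router

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard models of a Named Data Networking (NDN) router take request times as given. They predict that the pending interest table (PIT) saves little bandwidth when requests for a content rarely fall within one download delay. But a consumer that asks for the next chunk on receiving the previous one is accelerated by cache hits, and can catch up with an earlier download. We analyse this feedback for an LRU content store (CS) with equal-length contents, a constant download delay and one outstanding request per download. We do not assume the characteristic time approximation.

Two limits are studied, in both of which the per-chunk delay vanishes. For Poisson arrivals, a large catalogue and a small hit ratio, we find how the bandwidth saving divides between CS and PIT. With a Zipf exponent below 1/2, for instance, the PIT supplies a fraction $1-T/(2S)$ of it, where $T$ is the characteristic time and $S\ge T$ is the total download delay of a content. Removing the PIT forfeits this fraction.

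For light-tailed renewal arrivals with unbounded gaps, many overlapping downloads per content and no access delay, an initially idle router caching any fixed fraction of the catalogue forwards a vanishing fraction of requests for an exponentially long time. Above a sharp capacity threshold it reaches this regime from every state. Below the threshold it is bistable. For equally popular Poisson contents the threshold is $1/e$ of the catalogue.

## I. Introduction

An NDN router has two means of reducing upstream traffic. The CS answers requests for recently delivered chunks, and the PIT merges requests for a chunk that is being downloaded. Ahmadi *et al.* [1] compare the two and find that the PIT matters only when the request rate per content is high. Converting Internet catalogues into chunks, they conclude that this rate is rather too low even in a core router.

That conversion treats the requests for each chunk as an external process. We call this the *open-loop* model. In a bulk transfer, however, requests are *self-clocked*: each reply triggers the next request. A consumer who finds the start of a content in the CS runs faster than the consumer who put it there. Once it has caught up, it asks only for chunks that have not yet arrived, and only the PIT can absorb these requests. We ask what the PIT is worth when this feedback is taken into account.

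We consider a true LRU cache, contents of $L$ chunks, a constant download delay $D$, and one outstanding request per download. The contributions are as follows.

- For Poisson arrivals in a large-catalogue, small-hit-ratio limit, we obtain the steady-state hit probabilities of every content, with and without a PIT (Theorem 1). The share of the saving that depends on the PIT is governed by $LD/T$. In the open-loop model it is at most $D/T$, which tends to zero.
- For long contents, zero access delay and renewal arrivals with light-tailed, unbounded gaps, we show that an initially idle router forwards a vanishing fraction of requests for an exponentially long time, whatever fixed fraction $c$ of the catalogue it can store (Theorem 2(a)).
- In the same setting we identify a threshold $c^*$. For $c>c^*$ the long-run forwarding probability vanishes. For $c<c^*$ a single burst traps the router in a second regime. That regime obeys a new characteristic time equation, and almost all of its hits are PIT hits (Theorem 2(b),(c) and Corollary 2).

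Sec. II discusses earlier work and Sec. III defines the model. The theorems are proved in Sec. IV and applied in Sec. V. Sec. VI concludes.

## II. Related Work

The characteristic time approximation is due to Fagin [2] and Che *et al.* [3]. Jiang *et al.* [4] justify it for independent stationary request streams with zero download delay. Dehghan *et al.* [5] apply it to the CS-PIT system, and [1] adds a filter and finite content lifetimes. Dai *et al.* [6] study a variant in which the LRU list is updated on request arrival. Dabirmoghaddam *et al.* [7] also find that few requests benefit from aggregation. These models are open-loop. Carofiglio *et al.* [8] do model chunk-by-chunk retrieval, but space requests by an average round trip time, which removes the difference in speed between downloads.

Catching up is not a new idea. It is engineered in adaptive piggybacking [9], and it appears in simulations of NDN congestion control [10]. Interval caching [11] exploits the gaps between successive streams. The closest analysis we know is that of Zhou *et al.* [12], for a fixed set of GPU workers scanning common data. For fixed relative positions, they bound LRU misses by counting the gaps that exceed a threshold. They also give a capacity condition for sharing to persist and a condition under which hits cannot close a lag. We too count long gaps, but in an open system where the positions and the threshold are produced by the cache itself.

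Metastability has recently been found in prefix caches for language model serving [13], [14]. There the feedback passes through an overloaded server. Our model has no queueing, and the download delay does not depend on load.

## III. System Assumptions

### A. CS-PIT Interplay

The catalogue has $K$ contents of $L$ chunks each, and the CS holds $C$ chunks. A request for a stored chunk is a *CS hit*, and the chunk is delivered at once. A request for a chunk with a PIT entry is a *PIT hit* and waits on that entry. Any other request creates an entry and is *forwarded*. After a constant delay $D$ the chunk arrives, is inserted in the CS and is delivered to all waiting requests. For content $k$, the three outcomes have probabilities $p^{cs}_{hit}(k)$, $p^{pit}_{hit}(k)$ and $p_{fwd}(k)$.

For comparison we also consider a router *without a PIT*. It forwards every CS miss and answers it by its own download, $D$ later.

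### B. Eviction Policy

Eviction is LRU, so the CS holds the $C$ most recently delivered chunks. We use two deterministic notions in place of a characteristic time.

- The CS **retains** $x$ at time $t$ if at most $C$ distinct chunks are delivered in $[t-x,t]$. A chunk already delivered in that interval is then still present.
- The CS **forgets** $x$ at time $t$ if at least $C$ distinct chunks are delivered in $(t-x,t)$. A chunk not delivered after $t-x$ is then absent.

### C. Request Process

A *session* requests chunks $1,\dots,L$ of one content in order. Each request after the first reaches the router an *access delay* $a\ge0$ after the previous delivery. Put
$$S=LD,\qquad S'=L(D+a).$$
A session lasts at most $S'$. At any one instant, downloads complete first, and requests are then handled by chunk number and, within a chunk, by session arrival time.

Sessions for content $k$ arrive as a stationary renewal process with rate $\lambda_k$ and interval distribution $F_k$. These processes are independent, and $\Lambda=\sum_k\lambda_k$. The *gap* of a session is the time since the previous arrival for the same content.

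### D. The Open-Loop Benchmark

Suppose each chunk of content $k$ is requested by an external Poisson process of rate $\lambda_k$. With characteristic time $T_C$, the approximation of [5] gives
$$p^{cs}_{hit}(k)=\frac{e^{\lambda_kT_C}-1}{e^{\lambda_kT_C}+\lambda_kD},\qquad p^{pit}_{hit}(k)=\frac{\lambda_kD}{e^{\lambda_kT_C}+\lambda_kD}.\tag{1}$$
The PIT therefore accounts for at most a fraction $D/T_C$ of all hits. Moreover $T_C\ge C/(\Lambda L)$, since a chunk is present with probability at most $\lambda_kT_C$. We use (1) only for comparison.

## IV. Performance under Self-Clocked Traffic

We first describe how sessions of one content interact, and then treat the two limits in turn.

### A. Leaders and Followers

Fix a content and number its sessions in order of their arrival times $t_i$. For events concerning chunk $j$, subtract $(j-1)a$ from real time. Let $u^i_j$ be the shifted time at which chunk $j$ is delivered to session $i$, and let $u^i_0=t_i$. Session $i$ then requests chunk $j$ at shifted time $u^i_{j-1}$, and
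$$0\le u^i_j-u^i_{j-1}\le D.\tag{2}$$
The difference is $0$ for a CS hit and $D$ for a forwarded request.

A session with a long gap acts as a leader that no later session can pass.

**Lemma 1.** *Suppose session $m$ has gap at least $x+D$ and the CS forgets $x$ throughout $[t_m,t]$. Then, with or without a PIT, every request issued by $m$ up to time $t$ is forwarded, and every session $i\ge m$ has at most $(t_i-t_m)/D$ CS hits up to time $t$.*

*Proof.* We show by induction on $j$ that, if some session $i\ge m$ requests chunk $j$ by time $t$, then the request of $m$ for that chunk is forwarded and
$$u^m_j=t_m+jD\le u^i_j\quad\text{for all }i\ge m.$$
The display holds for $j=0$. Given it for $j-1$, session $m$ requests chunk $j$ at shifted time $v=t_m+(j-1)D$, ahead of all later sessions. By (2), all earlier sessions received that chunk by shifted time $t_{m-1}+jD\le v-x$. The chunk is thus neither pending nor stored, and the request is forwarded. No copy arrives before $v+D$, which completes the induction.

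Now suppose $i$ has issued $j$ requests by time $t$, of which $h$ were CS hits. Then $t_m+jD\le u^i_j\le t_i+(j-h)D$, which gives the bound. ∎

Sessions with short gaps follow their predecessors.

**Lemma 2.** *Let $i>m$. Suppose sessions $m+1,\dots,i$ have gaps at most $x$, and the CS retains $x$ throughout $[t_{m+1},t_i+La]$.*

*(i) With or without a PIT, session $i$ has at least $\min\{L,\lfloor(t_i-t_m)/D\rfloor\}$ CS hits.*

*(ii) With a PIT, no request of $i$ is forwarded, and $i$ waits only on entries on which $i-1$ also waits.*

*Proof.* (i) We show that request $j$ of session $i$ is a CS hit whenever $u^m_j\le t_i$, by induction on $i$ and then on $j$. Its earlier requests were CS hits, so this one is made at shifted time $t_i$. If $u^m_j\ge t_{i-1}$, the chunk was delivered to $m$ in $[t_{i-1},t_i]$. Otherwise $i-1>m$, and by induction it was delivered to $i-1$ at shifted time $t_{i-1}$. In both cases it is retained. Since $u^m_j\le t_m+jD$, the bound follows.

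(ii) We show by induction that $u^i_j=\max\{t_i,u^{i-1}_j\}$. Session $i$ requests chunk $j$ at $v=\max\{t_i,u^{i-1}_{j-1}\}$, after $i-1$ has done so. There are three cases.

- If $u^{i-1}_j>v$, then $i$ joins the entry on which $i-1$ is waiting.
- If $u^{i-1}_j\le v=t_i$, the chunk was delivered in $[t_{i-1},t_i]$ and is retained.
- If $u^{i-1}_j\le v$ and $v>t_i$, then $i-1$ had a CS hit at this same instant, and so does $i$.

In each case the identity holds for $j$ and nothing is forwarded. ∎

### B. Large Catalogue

Let arrivals be Poisson. The router then has a unique steady state, because an idle period of length $S'$ followed by one isolated session for each content erases the past. Define
$$T=\frac{C}{\Lambda L},\qquad s=\frac ST.$$
The **large-catalogue limit** is any sequence of systems in which $s$ and $S'/T$ are fixed and
$$L\to\infty,\qquad \frac CL\to\infty,\qquad \sum_k\frac{\lambda_k}{\Lambda}\bigl(1-e^{-\lambda_kT}\bigr)\to0.\tag{3}$$
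The last condition says that the overall hit ratio is small. Individual contents may still be very popular.

In the proofs of this subsection $T$ is the unit of time. Thus $C=\Lambda L$, $S=s$, $\Lambda\to\infty$ and $D\to0$. We first show that $T$ does act as a characteristic time.

**Lemma 3.** *Fix $\varepsilon\in(0,1/2)$. For each content $k$ there is an event $\mathcal E$, determined by the arrivals of the other contents, on which the CS retains $1-\varepsilon$ and forgets $1+\varepsilon$ throughout $[-S'-1,S']$. This holds with or without a PIT, and $\mathbb P(\mathcal E)\to1$ uniformly in $k$.*

*Proof.* Consider sessions of contents other than $k$, and call one *fresh* if its gap exceeds $S'+3$. By (3), non-fresh sessions arrive at rate at most $(S'+3)\sum_l\lambda_l(1-e^{-\lambda_l})=o(\Lambda)$. Condition (3) also gives $\max_l\lambda_l=o(\Lambda)$.

Put $\zeta=\varepsilon/3$ and $J=[-3S'-5,S']$. Let $\mathcal E$ be the event that $J$ contains at most $\zeta\Lambda$ non-fresh arrivals, and that the number of fresh arrivals in every interval $I\subset J$ is within $\zeta\Lambda$ of $\Lambda|I|$. Markov's inequality and the uniform law of large numbers for the Poisson process give $\mathbb P(\mathcal E)\to1$, uniformly in $k$. Assume $\mathcal E$.

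For $u\in[-2S'-3,S']$, at least $\Lambda$ fresh sessions arrive in $(u-S'-2,u-S')$. They concern distinct contents and finish before $u$, so the CS forgets $S'+2$ at $u$. By Lemma 1, a fresh session arriving at or after $-2S'-3$ has all its requests up to time $S'$ forwarded. Until then it receives chunk $j$ exactly $jD+(j-1)a$ after its arrival.

Now take $u\in[-S'-1,S']$ and $x\le2$. For each $j$, the fresh sessions receiving chunk $j$ between $u-x$ and $u$ are those arriving in a certain interval of length $x$. Fresh sessions therefore receive between $(x-\zeta)C$ and $(x+\zeta)C$ chunks in this window, all distinct. Non-fresh sessions and content $k$ add at most $\zeta C+L$ distinct chunks, which is eventually at most $2\zeta C$. Taking $x=1\pm\varepsilon$ proves the lemma. ∎

Let $X_1,X_2,\dots$ be independent exponential variables of rate $\lambda$. Let $A(x)$ be the sum of those that precede the first one exceeding $x$. Define
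$$\psi(\lambda,s)=\mathbb E\min\{A(1)/s,\,1\}.\tag{4}$$
Here $A(1)$ is the head start of the leader that a typical session has to catch. Since $A(1)=0$ when $X_1>1$, we have $\psi(\lambda,s)\le1-e^{-\lambda}$.

**Theorem 1.** *Consider Poisson arrivals in steady state, in the large-catalogue limit, and put $h_k=1-e^{-\lambda_kT}$. Uniformly in $k$, the router with a PIT satisfies*
$$1-p_{fwd}(k)=h_k+o(h_k),\qquad p^{cs}_{hit}(k)=\psi(\lambda_kT,s)+o(h_k),$$
*and the router without a PIT satisfies*
$$1-p_{fwd}(k)=\psi(\lambda_kT,s)+o(h_k).$$

*Proof.* Tag a session of content $k$ arriving at time $0$, and write $\lambda=\lambda_k$. Its gap $X_1$ and the gaps $X_2,X_3,\dots$ of its predecessors are independent exponentials, independent of $\mathcal E$.

*On $\mathcal E$.* Let $N$ be its number of CS hits, and take $D\le\varepsilon$. In either router,
$$\min\Bigl\{\frac{A(1-\varepsilon)}s,1\Bigr\}-\frac{\mathbf 1\{X_1\le1\}}L\ \le\ \frac NL\ \le\ \min\Bigl\{\frac{A(1+2\varepsilon)}s,1\Bigr\}.$$
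The lower bound is Lemma 2(i), where we follow the chain of short gaps backwards until it ends or first passes $-S$. The upper bound is trivial if $A(1+2\varepsilon)\ge S$. Otherwise it is Lemma 1, applied to the session arriving at $-A(1+2\varepsilon)$. With a PIT, the lemmas also show that no request of the tagged session is forwarded if $X_1\le1-\varepsilon$, and all are if $X_1>1+2\varepsilon$.

The quantities $\min\{A(x)/s,1\}$ and $\mathbf 1\{X_1\le x\}$ are constant for $x\in[1-\varepsilon,1+2\varepsilon]$, unless some session of content $k$ in $[-S,0]$ has its gap in that range. The expected number of such sessions is at most
$$(1+\lambda S)\,3\varepsilon\lambda e^{-\lambda/2}=O(\varepsilon h_k),$$
uniformly in $\lambda$. The contributions of $\mathcal E$ to the three probabilities are therefore the stated values, up to $O(\varepsilon h_k)+o(h_k)$.

*Off $\mathcal E$.* Let $M$ be the least $n\ge1$ such that $(-S'-2n,-S'-2n+2)$ contains arrivals for at least $\Lambda$ distinct contents other than $k$. This variable is geometric, with success probability tending to $1$. Those sessions finish before time $0$, so the CS forgets $2S'+2M$ throughout $[0,S']$.

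By Lemma 1, the tagged session has no hit of either kind if $X_1>Z:=2S'+2M+1$. The contribution of $\mathcal E^c$ is thus at most
$$\mathbb E\bigl[\mathbf 1_{\mathcal E^c}(1-e^{-\lambda Z})\bigr]\le h_k\,\mathbb E[Z\mathbf 1_{\mathcal E^c}]=o(h_k).$$
Letting $\varepsilon\to0$ completes the proof. ∎

### C. Long Contents

We now drop the assumption of a small hit ratio, and let many sessions of each content overlap. Throughout this subsection $a=0$, and the router has a PIT unless stated otherwise.

The distributions $F_k$ come from a fixed finite list, in fixed proportions. Each is continuous with $F_k(0)=0$, has unbounded support and has a finite exponential moment. The Poisson, hyper-exponential and interrupted Poisson processes of [1] all qualify. The **long-content limit** is
$$D\to0,\qquad S\to\infty,\qquad \ln K=o(S),\qquad \frac{C}{KL}\to c\in(0,1).\tag{5}$$
In particular $K$ may stay fixed. "Eventually" means far enough along this limit.

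Define
$$\nu(x)=\frac1K\sum_k\lambda_k\bigl(1-F_k(x)\bigr),\qquad c^*=\max_{x\ge0}x\,\nu(x).\tag{6}$$
The function $\nu$ is the rate per content of sessions with gap above $x$. It is continuous and positive, and $x\nu(x)\to0$ as $x\to\infty$.

The router starts at time $0$. An *initial state* consists of any LRU list and finitely many sessions, waiting on PIT entries that complete by time $D$. It may involve $L$-chunk contents outside the catalogue. Initial sessions receive chunk $j$ by time $jD$, so Lemma 1 remains valid provided $t_m\ge x+D$.

Let $n(t)$ be the number of PIT entries after all events at time $t$, and put
$$y(t)=\frac{n(t)}{KS}.$$
Exactly $n(t)$ downloads complete in $(t,t+D]$, while demand is $\nu(0)KL$ chunks per unit time. Hence $y(t)/\nu(0)$ is the current ratio of upstream traffic to demand.

Sessions waiting on the same entry issue the same requests at the same instants from then on. Consequently $n$ increases only at session arrivals, and almost surely by one at a time.

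For a finite set $\mathcal X\subset[0,\infty)$ and $\zeta>0$, call the arrivals *$(\mathcal X,\zeta)$-regular* on an interval if the following holds for every content $k$, every $x\in\mathcal X$ and every subinterval $I$ of length at most $2S$: the number of sessions of $k$ in $I$ with gap above $x$ is within $\zeta S$ of $\lambda_k(1-F_k(x))|I|$.

**Lemma 4.** *For all $\mathcal X$ and $\zeta$ there is $\gamma>0$ such that, eventually, the arrivals are regular on $[0,e^{\gamma S}+S]$ with probability at least $1-e^{-\gamma S}$.*

*Proof.* Fix $k$ and $I$. Chernoff's bound for sums of gaps controls the number of arrivals in $I$. Chernoff's bound for the independent indicators of "gap above $x$" controls how many of a given number of consecutive arrivals are counted. An error above $\zeta S/2$ therefore has probability $e^{-\Omega(S)}$.

The counts are monotone in $I$, so it suffices to consider endpoints on a grid whose mesh is a small multiple of $S$. A union bound over the resulting $O(Ke^{\gamma S})$ cases proves the lemma for small $\gamma$. ∎

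The mechanism is as follows. At level $y$, downloads replace the CS in time $c/y$, and sessions with longer gaps than this sustain the level $\nu(c/y)$. The difficulty is that CS hits also refresh chunks, which can make other chunks leave much sooner. The next lemma shows that leaders keep this effect small whenever $y$ is not already negligible.

**Lemma 5.** *Fix $\bar y,x,\varepsilon>0$ with $\bar yx<c$. There are $\mathcal X$ and $\zeta$ for which the following eventually holds. Suppose that $t\ge2S$ or $n(0)=0$, and put $t_0=\max\{0,t-2S\}$. If the arrivals are regular and $y\le\bar y$ on $[t_0,t]$, then $y(t)\le\nu(x)+\varepsilon$.*

*Proof.* Put $\kappa=(c-\bar yx)/2$ and choose $g>0$ with $\nu(0)-\nu(g)\le\varepsilon/2$. Let $\delta<\min\{\varepsilon,1\}$ be a small positive constant, fixed at the end. Set
$$G=2c/\delta,\qquad \mathcal X=\{0,g,x,G+1\},$$
and take $\zeta\le\delta$ with $\zeta<\delta\min_k\lambda_k(1-F_k(G+1))$.

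We may assume $y(t)>\delta$. Let $\sigma$ be the earliest time in $[t_0,t]$ such that $y>\delta$ throughout $[\sigma,t]$. Then
$$\sigma=t-2S\quad\text{or}\quad n(\sigma)\le\delta KS+1\le2\delta KS.\tag{7}$$
Put $\sigma'=\max\{\sigma,t-S\}$.

*Step 1: the CS forgets $G$ on $[\sigma+G,t]$.* For $u$ in this interval, at least $(G/D-1)\delta KS=(2c-\delta D)KL\ge C$ downloads complete in $(u-G,u)$. If they concern distinct chunks, we are done. If some chunk is downloaded twice, it was evicted in between, and this also requires $C$ distinct deliveries.

*Step 2: there are few CS hits in $(\sigma',t]$.* Count simultaneous hits on the same chunk once, and divide the sessions into three groups.

- By (7), those that arrived by time $\sigma$ have either finished by $\sigma'$ or move in at most $2\delta KS$ synchronized sets. They contribute at most $2\delta KSL$ hits.
- At most $(2\nu(0)+1)\delta KS$ sessions arrive in $(\sigma,\min\{\sigma+2\delta S,t\}]$. Each contributes at most $L$ hits.
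- At most $(2\nu(0)+1)KS$ sessions arrive later. By the choice of $\zeta$, each has a session of the same content with gap above $G+1$ at most $\delta S$ before it. That session arrives after $\sigma+\delta S\ge\sigma+G+1$. By Step 1 and Lemma 1, each session of this group contributes at most $\delta L$ hits.

The total is at most $b\delta KSL$, where $b=4\nu(0)+4$.

*Step 3: the CS usually retains $x$.* Cut $(\sigma',t]$ into slots $(w,w+1]$, the last possibly shorter. Call a slot *bad* if $w<\sigma'+x+1$, or if more than $\kappa KL$ hits occur in $[w-x,\min\{w+1,t\}]$. Each hit is counted for at most $x+2$ slots, so the number of bad slots is at most
$$B=(x+2)(1+b\delta S/\kappa).$$
If $u$ lies in a good slot, at most $(x/D+1)\bar yKS$ downloads complete in $[u-x,u]$. The number of distinct chunks delivered in that interval is then at most $(\bar yx+\bar yD+\kappa)KL\le C$. So the CS retains $x$ at $u$.

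*Step 4: counting entries.* Charge each PIT entry at time $t$ to the earliest session waiting on it. This session arrived after $t-S$. By (7), at most $2\delta KS$ entries are charged to sessions that arrived by time $\sigma$. The others are charged to distinct sessions arriving in $(\sigma',t]$.

Since $a=0$, Lemma 2(ii) with $m=i-1$ shows that a session with gap at most $x$ that arrives in a good slot is never charged. The remaining sessions have gap above $x$, or gap at most $g$, or gap above $g$ and an arrival in a bad slot. Each content has at most $1+1/g$ arrivals with gap above $g$ in a slot. Hence
$$y(t)\le2\delta+\bigl(\nu(x)+\zeta\bigr)+\bigl(\varepsilon/2+2\zeta\bigr)+(1+1/g)B/S.$$
This is $\nu(x)+\varepsilon/2+O(\delta)+o(1)$, with an implied constant independent of $\delta$. Choosing $\delta$ small completes the proof. ∎

The relevant characteristic time equation turns out to be
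$$T\,\nu(T)=c.\tag{8}$$
Define $T_1=\inf\{x:x\nu(x)\ge c\}$ and $T_2=\inf\{x:x\nu(x)>c\}$, with $\inf\emptyset=\infty$ and $\nu(\infty)=0$. Both are infinite if $c>c^*$. If $c<c^*$, then $T_1$ is the smallest root of (8). In that case $T_2=T_1$ except at the countably many jumps of the monotone function $c\mapsto T_1$.

We say that the router *starts with a burst* if at least $\nu(0)KS$ sessions begin at time $0$ for distinct contents outside the catalogue, which are not cached and are requested by no one else. This is the number of sessions that normally arrive in time $S$.

**Theorem 2.** *Consider the long-content limit with $a=0$. For every $\varepsilon>0$ there are $R,\gamma>0$ such that, eventually, the following hold simultaneously for all initial states, with probability at least $1-e^{-\gamma S}$.*

*(a) If the PIT is initially empty, then $y\le\varepsilon$ on $[0,e^{\gamma S}]$.*

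*(b) From every initial state, $y\le\nu(T_1)+\varepsilon$ on $[RS,e^{\gamma S}]$. In particular, $y\le\varepsilon$ there if $c>c^*$.*

*(c) If $c<c^*$ and the router starts with a burst, then $y\ge\nu(T_2)-\varepsilon$ on $[0,e^{\gamma S}]$, and every session arriving in $[S,e^{\gamma S}]$ has at most $\varepsilon L$ CS hits. The bound on CS hits also holds without a PIT.*

*Proof.* We may assume $\varepsilon$ is small. The argument uses finitely many regularity conditions on $[0,H]$, where $H=e^{\gamma S}+S$. Lemma 4 provides them with the required probability, and the rest is deterministic.

(a) Put $x=c/(3\varepsilon)$. For small $\varepsilon$ we have $x\nu(x)\le c/6$, that is, $\nu(x)\le\varepsilon/2$. Suppose $t\le H$ is the first time at which $y>\varepsilon$. Then $y\le2\varepsilon$ on $[0,t]$, and $2\varepsilon x<c$. Lemma 5 with tolerance $\varepsilon/2$ gives $y(t)\le\varepsilon$, a contradiction.

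(b) All initial sessions finish by time $S$, so $y\le\nu(0)+1$ on $[S,H]$. If $z>\nu(T_1)$, then $c/z<T_1$, and so $\nu(c/z)<z$. By compactness there is $\rho\in(0,c)$ such that
$$\nu\Bigl(\frac{c-\rho}z\Bigr)\le z-2\rho\qquad\text{for all }z\in[\nu(T_1)+\varepsilon,\ \nu(0)+1].$$
Suppose $y\le z$ on $[t_1,H]$ for such a $z$. Lemma 5, with $x=(c-\rho)/z$ and tolerance $\rho$, gives $y\le z-\rho$ on $[t_1+2S,H]$. A bounded number of these steps proves (b).

(c) Choose $x$ with $x\nu(x)>c$ and $\nu(x)>\nu(T_2)-\varepsilon$. Then choose $x'>x$ and $z$ with
$$\max\{c/x,\ \nu(T_2)-\varepsilon\}<z<\nu(x').$$
Call a session *marked* if it belongs to the burst, or if it arrives after time $x'$ with gap above $x'$. For every $v\in[0,H]$, at least $zKS$ marked sessions arrive in $(v-S,v]$. This follows from the burst when $v<S$, and from regularity otherwise.

We claim that, with or without a PIT, the CS forgets $x$ at every $u\in[x,H]$. We use induction in steps of $D$, and assume the claim on the possibly empty interval $[x,u-D]$. All requests issued by marked sessions up to $u-D$ are then forwarded. This is immediate for the burst and follows from Lemma 1 for the others.

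For $0\le v\le u-D$, each marked session that arrived in $(v-S,v]$ therefore receives a chunk in $(v,v+D]$. Two marked sessions of one content receive the same chunk more than $x$ apart. So at least
$$(x/D-1)zKS=z(x-D)KL\ge C$$
distinct chunks are delivered in $(u-x,u)$. This proves the claim.

With a PIT, each marked session in progress waits on an entry that it created. Hence $y\ge z$ on $[0,H]$. Finally, by regularity, every session arriving in $[S,H-S]$ has a marked session of the same content at most $\varepsilon S$ before it. Lemma 1 bounds its CS hits by $\varepsilon L$. ∎

## V. Performance Evaluation and Insights

### A. Share of the Saving Due to the PIT

Let
$$\beta=\frac{\sum_k\lambda_k\,p^{pit}_{hit}(k)}{\sum_k\lambda_k\,(1-p_{fwd}(k))}$$
be the share of the bandwidth saving supplied by the PIT. In the setting of Theorem 1, removing the PIT loses a fraction $\beta+o(1)$ of the saving. The CS does not recover these requests.

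**Corollary 1.** *Let arrivals be Poisson with $\lambda_k\propto k^{-\alpha}$. Fix $s$ and $S'/T$, and let $L\to\infty$, $C/L\to\infty$ and $C/(KL)\to0$.*

*(i) If $0\le\alpha<1/2$, then $\beta\to s/2$ for $s\le1$, and $\beta\to1-1/(2s)$ for $s\ge1$.*

*(ii) If $1/2<\alpha<1$ and $\lambda_1T\to\infty$, then*
$$\beta\to1-\frac{1-\alpha}{\alpha\,\Gamma(2-1/\alpha)}\int_0^\infty x^{-1/\alpha}\,\psi(x,s)\,dx.\tag{9}$$

*In both cases the limit is positive for every $s>0$ and tends to $1$ as $s\to\infty$.*

*Proof.* Take $T=1$, so that $\lambda_K\le C/(KL)\to0$. For fixed $\xi>0$, at most $K(\lambda_K/\xi)^{1/\alpha}=o(K)$ contents have $\lambda_k>\xi$, and eventually none do if $\alpha=0$. Since $\alpha<1$, they carry a vanishing fraction of the traffic. This gives (3), and Theorem 1 yields
$$1-\beta=\frac{\sum_k\lambda_k\psi(\lambda_k,s)}{\sum_k\lambda_k(1-e^{-\lambda_k})}+o(1).$$

(i) Contents with $\lambda_k>\xi$ contribute $O(K\lambda_K^{1/\alpha})=o(K\lambda_K^2)$ to either sum. This is negligible, since the denominator is at least $K\lambda_K(1-e^{-\lambda_K})$. As $\lambda\to0$, the law of $A(1)$ given $X_1\le1$ tends to the uniform law on $[0,1]$. So $1-\beta\to\int_0^1\min\{u/s,1\}\,du$, which gives (i).

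(ii) Both sums have the form $\sum_kf((k/k_0)^{-\alpha})$, where $k_0=\lambda_1^{1/\alpha}\to\infty$ and $K/k_0\to\infty$. In both, $f(x)\le\min\{x,x^2\}$, and $f$ is increasing because extra arrivals cannot shorten $A(1)$. After division by $k_0$, they converge as Riemann sums to
$$\int_0^\infty f(v^{-\alpha})\,dv=\frac1\alpha\int_0^\infty f(x)\,x^{-1/\alpha-1}dx.$$
Integration by parts gives $\int_0^\infty x^{-1/\alpha}(1-e^{-x})\,dx=\alpha\Gamma(2-1/\alpha)/(1-\alpha)$, and (9) follows. The limit is positive because $\psi(x,s)<1-e^{-x}$. It tends to $1$ by dominated convergence. ∎

As an illustration, take the core router discussed in [1], with $10^{10}$ chunks and $10^6$ requests per second. Take that paper's default values $D=100$ ms and a CS holding $10^{-3}$ of the catalogue. Then $T=10$ s, and (1) credits the PIT with at most 1% of the saving.

With contents of $1000$ chunks we have $s=10$. The limiting share is then 95% for $\alpha<1/2$. For $\alpha=0.8$, use $\psi(x,s)\le\mathbb EA(1)/s=(e^x-1-x)/(xs)$ on $(0,4]$ and $\psi\le1$ beyond. The integral in (9) is then below $3.28$ and its prefactor is below $1/4.9$. The limiting share is therefore at least 33%.

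### B. CS Capacity

**Corollary 2.** *In the long-content limit with $a=0$, the long-run forwarding probability tends to $0$ if $c>c^*$. If every $F_k$ has a nonincreasing hazard rate, then $c^*\le1/e$, with equality for Poisson arrivals of equal rates.*

*Proof.* Theorem 2(b) holds for all initial states at once, so we may apply it with the time origin at $t-RS$. On the exceptional event, bound $y(t)$ by the number of arrivals in $(t-S,t]$ divided by $KS$, which has a bounded second moment. This gives $\mathbb Ey(t)\le\varepsilon+o(1)$, uniformly in $t\ge RS$.

Next, let $r$ be the hazard rate of $F_k$ at $x$. Log-convexity gives $1-F_k(w)\ge(1-F_k(x))e^{-r(w-x)}$ for all $w\ge0$. Integrating over $w$,
$$1/\lambda_k\ge(1-F_k(x))\,e^{rx}/r\ge e\,x\,(1-F_k(x)).$$
Hence $x\nu(x)\le1/e$. For Poisson arrivals of common rate $\lambda$, equality holds at $x=1/\lambda$. ∎

Hyper-exponential intervals have nonincreasing hazard rates. For each type of arrival process used in [1], a CS holding 37% of the catalogue is therefore above the threshold.

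As $D\to0$, the open-loop characteristic time solves $\int_0^T\nu(x)\,dx=c$. Equation (8) replaces this integral by $T\nu(T)$. Once followers have merged with their leader, the whole group occupies the CS like a single session. The integral increases to $1$, but $T\nu(T)$ rises and then falls, and this is what produces the threshold.

For equally popular Poisson contents, the open-loop forwarding probability is $1-c$. After a burst with $c<1/e$, Theorem 2 gives instead the root $p>1/e$ of $p\ln(1/p)=c$. Table I compares the two.

**Table I.** Limiting ratio of upstream traffic to demand on $[RS,e^{\gamma S}]$, for equally popular Poisson contents.

| $c$ | 0.10 | 0.20 | 0.30 | 0.36 | 0.40 |
|---|---|---|---|---|---|
| Open-loop model | 0.90 | 0.80 | 0.70 | 0.64 | 0.60 |
| Self-clocked, after a burst | 0.89 | 0.77 | 0.61 | 0.45 | 0 |
| Self-clocked, idle start | 0 | 0 | 0 | 0 | 0 |

### C. Discussion

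In the large-catalogue limit, the total saving with a PIT agrees with the open-loop prediction. A measurement of upstream traffic alone would therefore appear to confirm that model. What it gets wrong is the division between CS and PIT, and so the cost of doing without aggregation.

In the long-content limit, even the total saving differs, and below $c^*$ it depends on history. The time to recover from a burst is $O(S)$ above the threshold and at least $e^{\gamma S}$ below it.

The results have several restrictions. They are limits without rates of convergence, and the figures above are values of, or bounds on, limit formulas. Theorem 1 allows an access delay, but Theorem 2 is proved only for $a=0$. For $c<c^*$ we do not determine which regime dominates the steady state. The comparison with a router without a PIT uses the constancy of $D$, since jitter would give a close follower occasional CS hits. Finally, a consumer paced by a playback clock does not catch up, and the open-loop model remains appropriate for it.

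## VI. Conclusion

With self-clocked downloads and a constant download delay, the CS lets a session reach its leader, and the PIT then serves the two with one download. For a large catalogue with Poisson arrivals, the value of the PIT depends on the download delay of a whole content, and it does not vanish with the delay of one chunk. For long contents and no access delay, the same merging allows an LRU router to forward a vanishing fraction of its demand. It reaches this regime from every state when its capacity exceeds $c^*$, and is bistable when its capacity is smaller.
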